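# THE FAST STARTING POINTS OF A SLOW ROBBINS–MONRO PROCESS

Claude

*Autonomous unpublished manuscript*

The Robbins–Monro process for a quantile $\theta$, with steps $c/n$, is run on one sequence of independent observations from all starting points at once. The observations have a bounded density which is Hölder continuous at $\theta$, with value $\alpha>0$ there. We assume $A=c\alpha<\frac12$, so that the usual rate of convergence is only $n^{-A}$. We show that almost surely there are starting points from which the rate is $(n^{-1}\log\log n)^{1/2}$. Their Hausdorff dimension depends only on $A$ and lies strictly between $A\log 2$ and $A$. The starting points which are determined, up to finitely many choices, by the limit of $n^A(X_n-\theta)$ form a set of dimension exactly $1-2A$.

*Key words and phrases.* Stochastic approximation, recursive quantile estimation, exceptional starting points, Hausdorff dimension, random interval translations.

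## 1. Introduction

Let $\xi_1,\xi_2,\dots$ be independent with distribution function $F$, and let $F(\theta)=p\in(0,1)$. For $c>0$ put $h_n=c/n$ and

$$\varphi_n(x)=x-h_n(\chi_{\{\xi_n\le x\}}-p),\qquad X_1(x)=x,\qquad X_{n+1}(x)=\varphi_n(X_n(x)).$$

For fixed $x$ this is the procedure of Robbins and Monro (1951) for quantal responses, also known as stochastic gradient descent for a quantile. Two conditions are in force in all that follows.

CONDITION 1. $F$ has a bounded density $f$ with $\alpha=f(\theta)>0$, and $|f(x)-\alpha|=O(|x-\theta|^\beta)$ as $x\to\theta$ for some $\beta\in(0,1]$.

CONDITION 2. $A=c\alpha<\frac12$.

Major and Révész (1973) showed that for such small gains $n^A(X_n-\theta)$ converges almost surely. Kersting (1977, Theorem 1(iv)) obtained this from an approximation by sums of independent variables. He generates the responses at all levels from a single sequence of uniform variables, and for quantal responses his construction is the one above. Thus it defines the process for all starting points together, although he uses only one. We ask how his limit depends on the starting point, and in particular whether convergence is slow from every start.

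The later limit theorems and approximations known to us, such as those of Ruppert (1982), Zhang (2016) and Konakov, Mammen and Huang (2025), concern a single run and do not see exceptional starting points. For quantile recursions with constant steps, Zhang, Huo, Chen and Xie (2025) note that two nearby runs need not approach each other. The $\varphi_n$ are interval translation maps in the sense of Boshernitzan and Kornfeld (1995). For stationary random compositions of such maps on the circle, Gorodetski and Kleptsyn (2016) proved synchronization and Volk (2017) studied the attractor. Critical starting points of a stochastic flow with discontinuous drift occur in Bass and Burdzy (1999). We know of no earlier description of the sets studied here.

## 2. Results

Put $V_n=\chi_{\{\xi_n\le\theta\}}-p$ and $\sigma^2=p(1-p)$.

THEOREM 1. *Under Conditions 1 and 2 the following hold almost surely.*

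(i) *The limit $Z(x)=\lim n^A(X_n(x)-\theta)$ exists uniformly on bounded sets. Every level set $L(z)=\{x: Z(x)=z\}$, $z\in\mathbb R$, is bounded and nonempty.*

(ii) *For every $\eta<\min(\frac14,\frac\beta2)$, uniformly in $x\in L(0)$,*

$$n^{1/2}(X_{n+1}(x)-\theta)-\frac{c}{n^{1/2}}\sum_{k>n}(k/n)^{A-1}V_k=O(n^{-\eta}).$$

Part (ii) is Kersting's approximation for $c\alpha>\frac12$, with the future observations in place of the past ones.

To describe the size of $L(z)$ we introduce a *duplication process*. Take a Poisson process on $\{(t,s):t>0,\ s>-e^t\}$ with intensity $Ae^{-t}\,dt\,ds$, and regard $t$ as time. At a point $(t,s)$ the current set $S\subset[0,\infty)$ is replaced by

$$\big(S\cap[0,s+e^t)\big)\ \cup\ \big(e^t+(S\cap[s,\infty))\big).\tag{2.1}$$

So the part of $S$ in $[s,s+e^t)$ is doubled. Let $N_t(v)$ be the number of elements at time $t$ when the initial set is $\{v\}$.

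THEOREM 2. *For $0<A<\frac12$ the limit $d(A)=\lim_{t\to\infty}t^{-1}E\log N_t(0)$ exists, and*

$$A\log 2<d(A)\le \frac{A\log(2-A)}{1-A}<A.\tag{2.2}$$

*Under Conditions 1 and 2, for each fixed $z$, the Hausdorff and box dimensions of $L(z)$ are almost surely equal to $d(A)$.*

For instance, $0.173<d(\frac14)<0.187$. Since $EN_t(0)=e^{At}$, a first moment calculation would suggest the dimension $A$. The true value is smaller because neighbouring points are doubled together.

Theorem 2 does not hold for all $z$ simultaneously.

THEOREM 3. *Under Conditions 1 and 2, almost surely*

$$\dim_H\{x: L(Z(x))\text{ is finite}\}=1-2A.$$

This dimension tends to zero exactly at the classical threshold $c\alpha=\frac12$.

EXAMPLE. The results depend on the discreteness of the responses. Suppose instead that the response at level $x$ is $\alpha(x-\theta)+V_n$, a case of Kersting's Example 1. Then $Z(x)-Z(x')=(x-x')/\Gamma(1-A)$, and every level set is a single point.

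COROLLARY 1. *Under Conditions 1 and 2, almost surely, for all $x$ in the set $L(0)$ of dimension $d(A)$,*

$$\limsup_{n\to\infty}\frac{\pm\, n^{1/2}(X_n(x)-\theta)}{(\log\log n)^{1/2}}=\frac{c\sigma 2^{1/2}}{(1-2A)^{1/2}}.$$

*For every other $x$ the error is of exact order $n^{-A}$.*

Indeed, by Komlós, Major and Tusnády (1975), the partial sums of the $V_k$ may be coupled with those of independent $N(0,\sigma^2)$ variables with error $O(\log n)$. Summation by parts gives

$$\sum_{k>n}k^{A-1}V_k=\sigma W\Big(\sum_{k>n}k^{2A-2}\Big)+O(n^{A-1}\log n)$$

for a Brownian motion $W$. Now apply Theorem 1(ii) and the law of the iterated logarithm for $W$ at zero.

COROLLARY 2. *Assume Conditions 1 and 2. If the starting point has a density and is independent of $(\xi_n)$, then the conditional law of $\lim n^A(X_n-\theta)$ given $(\xi_n)$ is almost surely singular and has no atoms.*

## 3. Proof of the theorems

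We take $\theta=0$ and write $q=1-p$, $M=F-p$ and $e_k(y)=\chi_{\{\xi_k\le y\}}-F(y)$. Let $\mathcal F_k$ and $\mathcal G_k$ be the completed $\sigma$-algebras generated by $(\xi_j)_{j<k}$ and $(\xi_j)_{j\ge k}$. The preimages of $y$ under $\varphi_k$ are

$$y-ph_k\ \text{ if }\xi_k>y-ph_k,\qquad y+qh_k\ \text{ if }\xi_k\le y+qh_k.\tag{3.1}$$

So there are always one or two of them.

A *trajectory* is a sequence with $X_{k+1}=\varphi_k(X_k)$, started at any time. By (3.1) it extends back to time 1. Its *itinerary* over $[m,n)$ is $(\chi_{\{\xi_k\le X_k\}})_{m\le k<n}$. The positions at time $m$ with a given itinerary form an interval, and the passage from time $m$ to time $n$ translates this interval.

The difference $D_k$ of two trajectories changes only when $\xi_k$ falls between them. It then changes by $-h_k\operatorname{sign}D_k$. Hence

$$|D_{k+1}|\le\max(|D_k|,h_k).\tag{3.2}$$

The proof has seven steps.

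**STEP 1.** We first bound the noise along all trajectories at once.

LEMMA 3.1. *Let $\varepsilon>0$. Almost surely, for all large $m$, all $n\in(m,2m]$ and all trajectories with $|X_m|,|X'_m|\le m$,*

$$\Big|\sum_{k=m}^{n-1}e_k(X_k)\Big|\le m^{1/2+\varepsilon},$$

$$\Big|\sum_{k=m}^{n-1}\big(e_k(X_k)-e_k(X_k')\big)\Big|\le m^\varepsilon\Big(1+m\max_{m\le k<n}|X_k-X'_k|\Big)^{1/2}.$$

*The second bound also holds with every $X_k'$ replaced by $0$.*

PROOF. First let $X_m,X_m'\in m^{-1}\mathbb Z$. Each sum is then a martingale $S_n$ with increments bounded by 1. Its predictable variation $\langle S\rangle_n$ is at most $m$, and for the second sum it is also at most $\|f\|_\infty m\max|X_k-X_k'|$. Freedman's (1975) inequality gives

$$P(|S_n|\ge a\text{ and }\langle S\rangle_n\le v\text{ for some }n)\le2\exp\big(-a^2/(2v+2a)\big).$$

Take $v=1,\dots,m$ and $a=m^{\varepsilon/2}v^{1/2}$. There are only polynomially many martingales. By the Borel–Cantelli lemma they all satisfy $|S_n|\le m^{\varepsilon/2}(1+\langle S\rangle_n)^{1/2}$ when $m$ is large.

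For a given grid trajectory, count the $k\in[m,2m)$ with $|\xi_k-X_k|\le(1+c)/m$. This count is at least $j$ with probability at most $C^j/j!$. So for large $m$ it is at most $m^{\varepsilon/2}$ for every grid trajectory. By (3.2), an arbitrary trajectory stays within $(1+c)/m$ of a grid trajectory. Passing from one to the other changes the sums by $O(m^{\varepsilon/2})$ and $m\max|X_k-X_k'|$ by $O(1)$. ∎

**STEP 2.** In this step we prove Theorem 1. Constants may depend on the sample point, but not on the trajectory. Put $\hat X_k=k^AX_k$ and $\kappa=A\beta/2$.

LEMMA 3.2. *Almost surely, for every sufficiently small $\varepsilon>0$:*

(a) *For each bounded set of starting points and all large $m$, $|X_m(x)|\le m^{-A/2}$ on that set.*

(b) *For large $m$, every trajectory with $|X_m|\le m^{-A/2}$ satisfies*

$$\sup_{n\ge m}|\hat X_n-\hat X_m|\le C\big(m^{-\kappa}|\hat X_m|+m^{A-1/2+\varepsilon}\big).$$

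(c) *For large $m$, if two such trajectories have $|D_m|\ge m^{-1+\varepsilon}$, then $n^AD_n$ does not tend to $0$.*

PROOF. Summation by parts over dyadic blocks and Lemma 3.1 give

$$\sup_{n\ge m}\Big|\sum_{k=m}^nk^{-a}e_k(X_k)\Big|=O(m^{1/2-a+\varepsilon}),\qquad a=1,\ 1-A,\tag{3.3}$$

whenever $|X_m|\le m$.

(a) Put $\tilde X_n=X_n-\sum_{k\ge n}h_ke_k(X_k)$. Then

$$\tilde X_n=X_n+O(n^{-1/2+\varepsilon}),\qquad \tilde X_{n+1}=\tilde X_n-h_nM(X_n).$$

Choose $\delta$ with $\frac34\alpha\le M(y)/y\le2\alpha$ for $0<|y|\le2\delta$, and let $n$ be large. If $|\tilde X_n|\ge\delta$, the monotonicity of $M$ gives $|\tilde X_{n+1}|\le|\tilde X_n|-h_n\alpha\delta/4$. If $|\tilde X_n|<\delta$, then

$$|\tilde X_{n+1}|\le\Big(1-\frac{3A}{4n}\Big)|\tilde X_n|+O(n^{-3/2+\varepsilon}),$$

and this is again less than $\delta$. Since $\sum h_n=\infty$, the first case ends after a time which is bounded uniformly in $x$. The second then gives $X_n=O(n^{-3A/4})$.

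(b) For $|X_k|\le1$, Condition 1 yields

$$\hat X_{k+1}-\hat X_k=-ck^{A-1}e_k(X_k)+O\big(k^{A-1}|X_k|^{1+\beta}+k^{A-2}\big).\tag{3.4}$$

Let $K=|\hat X_m|+m^{A-1/2+2\varepsilon}$, so that $K\le2m^{A/2}$. If $|\hat X_k|\le2K$ for $m\le k<n$, then (3.3) and (3.4) give

$$|\hat X_n-\hat X_m|\le C\big(m^{A-1/2+\varepsilon}+K^{1+\beta}m^{-A\beta}\big)\le C'\big(m^{A-1/2+\varepsilon}+Km^{-\kappa}\big)\le K.$$

By induction this holds for all $n$. Since $\varepsilon$ is arbitrary, (b) follows.

(c) By (b) both trajectories are $O(k^{-A/2})$ for all $k\ge m$. Hence $M(X_k)-M(X_k')=(\alpha+O(k^{-\kappa}))D_k$, and

$$(k+1)^AD_{k+1}-k^AD_k=-(k+1)^Ah_k\big(e_k(X_k)-e_k(X'_k)\big)+O(k^{A-1-\kappa}|D_k|).$$

By (3.2), $|D_k|\le|D_m|$ for $k\ge m$. Sum over $[m,2m)$ and use Lemma 3.1 with $\varepsilon/4$. For $\varepsilon\le\kappa$ this gives

$$(2m)^AD_{2m}=m^AD_m\big(1+O(m^{-\varepsilon/4})\big).$$

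In particular $|D_{2m}|\ge(2m)^{-1+\varepsilon}$, so the argument can be repeated along $2^jm$. The error factors have a nonzero product. ∎

By (a) and (b), $\hat X_n(x)$ is uniformly bounded, and then uniformly Cauchy, on bounded sets. Thus $Z$ exists. Like each $X_n$, it is right continuous with left limits.

Fix a large $m_0$. If $x$ is large enough, the first time $m$ with $X_m(x)\le m^{-A/2}$ exceeds $m_0$, and then $X_m(x)\ge\frac12m^{-A/2}$. Apply (b) from time $m$ on, and argue symmetrically for $-x$. We obtain

$$\pm\hat X_n(\pm x)\ge\tfrac14m_0^{A/2}\qquad\text{for all }n\ge m_0\text{ and all large }x.\tag{3.5}$$

So $Z(x)\to\pm\infty$ as $x\to\pm\infty$, and the level sets are bounded.

Given $z$, let $x^*=\inf\{x:Z(x)>z\}$. Right continuity gives $Z(x^*)\ge z$. Suppose that $Z(x^*)>z'>z$. By (3.1), whenever $\varphi_k(x)\ge y$, some preimage of $y$ is at most $x$. Iterating, we find for large $n$ points $x_n\le x^*$ with $\hat X_n(x_n)=z'$. They are bounded by (3.5), so $Z(x_n)\to z'$. But on $(-\infty,x^*]$ the function $Z$ takes no value in $(z,Z(x^*))$. Hence $Z(x^*)=z$, and (i) is proved.

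For $x\in L(0)$, let $n\to\infty$ in (b). This gives $X_m=O(m^{-1/2+\varepsilon})$ uniformly. Since $e_k(0)=V_k$, Lemma 3.1 now shows that

$$\sum_{k>n}k^{A-1}\big(e_k(X_k)-V_k\big)=O(n^{A-3/4+2\varepsilon}).$$

Summing (3.4) over $k>n$, we get

$$\hat X_{n+1}=c\sum_{k>n}k^{A-1}V_k+O\big(n^{A-3/4+2\varepsilon}+n^{A-(1+\beta)/2+2\varepsilon}\big).$$

This proves (ii).

**STEP 3.** We turn to the duplication process. Start it from $[0,R]$, $R\ge0$, and let $\Lambda_t$ be the supremum of the set at time $t$. Only Poisson points with $s\le\Lambda_{t-}$ have an effect. They occur at rate $A(1+e^{-t}\Lambda_t)$, and each adds $1$ to $e^{-t}\Lambda_t$. So there is no explosion, and

$$E\,e^{-t}\Lambda_t\le Re^{-(1-A)t}+A/(1-A).\tag{3.6}$$

The set at time $t$ is a disjoint union of intervals, called *pieces*. Under (2.1) each piece has one or two nonempty successors. Let $B_t(R)$ be the number of pieces, and let $b_t(R)=\min_{0\le v\le R}N_t(v)$. Then

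$$b_t(R)\le N_t(0)\le B_t(R).$$

Each point is doubled at rate $A$, so the total length has mean $Re^{At}$. A piece of length $\lambda$ gets two successors at rate $A(1+e^{-t}\lambda)$. Hence $(EB_t)'=AEB_t+ARe^{(A-1)t}$, and

$$EB_t(R)\le(1+R)e^{At}.\tag{3.7}$$

LEMMA 3.3. *For every $R$, $E\log B_t(R)-E\log b_t(R)=o(t)$.*

PROOF. Let $\delta>0$, and let $\tau$ be the first integer with $e^{-\tau}\Lambda_\tau\le\delta$. By (3.6) and Fatou's lemma, $\liminf e^{-t}\Lambda_t<\infty$ along the integers. Whenever $e^{-t}\Lambda_t\le K$, the next $u$ units of time contain no effective point with conditional probability at least $e^{-A(K+u)}$. So $\tau<\infty$ almost surely.

Restart the process at time $\tau$ from the whole interval $J=[0,\Lambda_\tau]$. The conditional expected number of later points for which $s$ or $s+e^t$ lies in the current set is at most

$$2A\int_\tau^\infty e^{-t}\Lambda_\tau e^{A(t-\tau)}\,dt\le2\delta.$$

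If there is no such point, the set at each time $t>\tau$ consists of some number $n_t$ of whole translates of $J$. Then $b_t(R)\ge n_t$ and $B_t(R)\le B_\tau(R)n_t$.

As $\delta$ is arbitrary, $\sup_tB_t(R)/b_t(R)<\infty$ almost surely. By (3.7) the variables $t^{-1}\log B_t(R)$, $t\ge1$, are uniformly integrable, and the lemma follows. ∎

The existence of $d(A)$ will be shown in Step 5. Granting it, we prove (2.2). Take $R=0$, and let $\pi_t(s)$ be the fraction of the points at time $t$ which lie in $[s,s+e^t)$. Then

$$E\log N_T(0)=A\int_0^TEg_t\,dt,\qquad g_t=e^{-t}\int\log(1+\pi_t(s))\,ds.$$

We have $e^{-t}\int\pi_t=1$, and $\pi_t$ vanishes outside an interval of length $e^t+\Lambda_t$. The function $G(v)=v\log(1+1/v)$ is increasing and concave. Jensen's inequality, used twice, and (3.6) give

$$Eg_t\le EG(1+e^{-t}\Lambda_t)\le G\Big(\frac1{1-A}\Big)=\frac{\log(2-A)}{1-A}<1.$$

On the other hand $\log(1+\pi)\ge\pi\log2$ on $[0,1]$, so $g_t\ge\log2$. To get a strict inequality, choose $\gamma$ with $A/(1-A)<\gamma<1$. For $t\ge1$, (3.6) shows that $\Lambda_{t-1}\le\gamma e^{t-1}$ with probability bounded away from zero. Given this, with probability bounded away from zero, $(t-1,t]$ contains exactly one effective point and that point doubles the whole set. The two halves are then separated by a gap of length at least $(1-\gamma)e^{t-1}$, and $\pi_t=\frac12$ on the gap. Since $\log\frac32>\frac12\log2$, we get $\inf_{t\ge1}Eg_t>\log2$.

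**STEP 4.** Next we show that the preimages of a short interval follow the duplication process.

Let $Z_m(y)=\lim\hat X_n$ for the trajectory with $X_m=y$. Then $Z_m$ is $\mathcal G_m$-measurable, it is right continuous with left limits, and $Z=Z_m\circ X_m$.

Fix $\alpha'>\alpha$ with $A'=c\alpha'<\frac12$. *From now on we may assume that $f\le\alpha'$ everywhere.* To see this, choose $\delta$ with $f\le\alpha'$ on $[-\delta,\delta]$. Replace every $\xi_n$ outside $[-\delta,\delta]$ by a fresh variable, uniform on a sufficiently long adjacent interval on the same side. The maps $\varphi_n$ are unchanged on $[-\delta,\delta]$.

For given $K$ and large $m$, Step 2 shows that all trajectories of either system with $|Z|\le K$ stay in $[-\delta,\delta]$ from time $m$ on. So the two functions $Z_m$ have the same level sets at all levels $|z|\le K$. Finally, $X_m$ is onto and consists of finitely many translations. Taking preimages under it therefore preserves dimensions, finiteness and the property of being a null set.

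For a set $J$, let $B_{m,n}(J)$ be the number of itineraries over $[m,n)$ of trajectories with $X_n\in J$. Let $b_{m,n}(J)$ be the minimum, over $y\in J$, of the number of positions at time $m$ which lead to $X_n=y$.

Let $J$ be a fixed interval of length $\lambda$. Its preimage at time $k$ consists of $B_{k,n}(J)$ disjoint intervals, of total length $\lambda_k$ and overall diameter $w_k$. By (3.1),

$$\begin{aligned}E(\lambda_k\mid\mathcal G_{k+1})&\le(1+A'/k)\lambda_{k+1},\\E(B_{k,n}\mid\mathcal G_{k+1})&\le(1+A'/k)B_{k+1,n}+\alpha'\lambda_{k+1},\\E(w_k\mid\mathcal G_{k+1})&\le w_{k+1}+\alpha'h_k(w_{k+1}+h_k).\end{aligned}$$

Since $\prod_{k=m}^{n-1}(1+A'/k)\le2(n/m)^{A'}$, it follows that

$$EB_{m,n}(J)\le2(n/m)^{A'}(1+\lambda/h_n),\qquad Ew_m\le2(n/m)^{A'}\lambda+C/m.\tag{3.8}$$

LEMMA 3.4. *Let $n\to\infty$, $n/m\to e^T$ and $y_n\to0$, and put $J=[y_n,y_n+Rh_n]$. Then*

$$E\log B_{m,n}(J)\to E\log B_T(R),\qquad E\log b_{m,n}(J)\to E\log b_T(R).$$

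PROOF. Put $a_n=y_n$, and for $k<n$ let $a_k$ be the smallest preimage of $a_{k+1}$ under $\varphi_k$:

$$a_k=a_{k+1}+h_k\big(\chi_{\{\xi_k\le a_{k+1}-ph_k\}}-p\big).$$

Here $a_{k+1}$ is independent of $\xi_k$. The drift of one step is at most $\alpha'h_k(|a_{k+1}|+h_k)$ in modulus, and the martingale part has total variance $O(1/m)$. Doob's and Gronwall's inequalities give $\max_{m\le k\le n}|a_k|\to0$ in probability.

Measure positions at time $k$ from $a_k$, in units of $h_n$, and put

$$t_k=\log(n/k),\qquad s_k=(\xi_k-qh_k-a_{k+1})/h_n.$$

By (3.1), taking preimages under $\varphi_k$ does nothing in these coordinates if $s_k\le-e^{t_k}$. Otherwise it is exactly the operation (2.1) for the point $(t_k,s_k)$.

Given $\mathcal G_{k+1}$, the variable $s_k$ has density $h_nf(a_{k+1}+qh_k+h_ns)$. This equals $(1+o(1))A/n$ in probability, uniformly in $k$ and in bounded $s$. Also $t_k-t_{k+1}\sim e^{t_k}/n$. Thus the conditional probabilities that $(t_k,s_k)$ falls in a given bounded rectangle are uniformly small, and their sum converges in probability to the $Ae^{-t}dt\,ds$ measure of the rectangle. By the Poisson limit theorem for adapted arrays (Durrett and Resnick (1978)), the points $(t_k,s_k)$ converge in law to the Poisson process with this intensity.

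For large $K$ we have $\Lambda_T<K$ with probability close to one, and then only the finitely many points with $-e^t<s\le K$ matter. Both counts are determined by the signs of finitely many integer combinations of $R$, the $s_i$ and the $e^{t_i}$. In the limit, any such combination which involves an $s_i$ or an $e^{t_i}$ is almost surely nonzero. So the counts are almost surely locally constant functions of the point configuration, and they converge in law. Their logarithms are uniformly integrable by (3.8). ∎

**STEP 5.** We now prove Theorem 2. Fix $z$, and put

$$L_m=\{y:Z_m(y)=z\},\qquad \ell_m=\min L_m,\qquad w_m=\operatorname{diam}L_m,\qquad U_m=w_m/h_m.$$

The minimum exists by right continuity. The variables $\ell_m$ and $w_m$ are $\mathcal G_m$-measurable by the measurable projection theorem. Moreover $L_m=\varphi_m^{-1}(L_{m+1})$. By Lemma 3.2(a) and (c), almost surely

$$\ell_n\to0,\qquad w_n\le n^{-1+\varepsilon}\ \text{ for large }n.\tag{3.9}$$

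Applying (3.8) conditionally to $[\ell_n,\ell_n+w_n]$, we get

$$E(U_m\mid\mathcal G_n)\le2(m/n)^{1-A'}U_n+C.\tag{3.10}$$

By (3.9) the first term on the right tends to zero almost surely as $n\to\infty$. Integrate (3.10) over the event that this term is at most 1, and use Fatou's lemma. This shows that $\sup_mEU_m<\infty$.

Put $B_n^*=B_{1,n}(L_n)$ and $b_n^*=b_{1,n}(L_n)$. Both are nondecreasing in $n$, and $b_n^*\le B_n^*$.

LEMMA 3.5. *The limit $d(A)$ exists, and almost surely*

$$\lim\frac{\log b^*_n}{\log n}=\lim\frac{\log B^*_n}{\log n}=d(A).$$

PROOF. Let $T\ge5$, $R\ge1$, $m_j=\lceil e^{jT}\rceil$, and write $E_j=E(\,\cdot\mid\mathcal G_{m_{j+1}})$. If $Y_j$ is $\mathcal G_{m_j}$-measurable and $\sup EY_j^2<\infty$, the variables $Y_j-E_jY_j$ are orthogonal with bounded variances. By the strong law for orthogonal sequences,

$$N^{-1}\sum_{j<N}(Y_j-E_jY_j)\to0\quad\text{almost surely.}\tag{3.11}$$

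Apply this first to $u_j=U_{m_j}^{1/2}$. By (3.10), $E_ju_j\le\frac12u_{j+1}+C$. Also $u_N/N\to0$, because $Eu_N^2$ is bounded. Hence

$$\limsup N^{-1}\sum_{j\le N}u_j\le C_0,\tag{3.12}$$

where $C_0$ is nonrandom and does not depend on $T$ or $R$.

For the block $(m,n)=(m_j,m_{j+1})$ let $J=[\ell_n,\ell_n+Rh_n]$, and define

$$P_j=\log B_{m,n}(J),\qquad P_j'=\chi_{\{U_n>R\}}\log B_{m,n}([\ell_n,\ell_n+w_n]),$$

$$Q_j=\chi_{\{U_n\le R\}}\log b_{m,n}(J).$$

If $U_n\le R$, then $L_n\subset J$. Concatenating the blocks therefore gives

$$\sum_{j<N}Q_j\le\log b^*_{m_N}\le\log B^*_{m_N}\le\sum_{j<N}(P_j+P_j').$$

The three sequences have bounded second moments, by (3.8) and $\sup EU_n<\infty$. The observations in a block are independent of $\mathcal G_{m_{j+1}}$. So Lemma 3.4 and (3.9) give, almost surely,

$$E_jP_j\to E\log B_T(R),\qquad E_jQ_j=\chi_{\{u_{j+1}^2\le R\}}\big(E\log b_T(R)+o(1)\big).$$

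By (3.8) and Jensen's inequality,

$$E_jP_j'\le\chi_{\{u_{j+1}^2>R\}}(T+2u_{j+1})\le(TR^{-1/2}+2)u_{j+1}.$$

Combine these estimates with (3.11), (3.12) and the monotonicity in $n$. We obtain

$$\liminf\frac{\log b^*_n}{\log n}\ge(1-C_0R^{-1/2})\,\frac{E\log b_T(R)}T,$$

$$\limsup\frac{\log B^*_n}{\log n}\le\frac{E\log B_T(R)}T+C_0\Big(R^{-1/2}+\frac2T\Big).$$

By Lemma 3.3, both expectations equal $E\log N_T(0)+o(T)$. In the first inequality let $T\to\infty$ along a sequence realizing $\limsup T^{-1}E\log N_T(0)$. In the second use a sequence realizing the $\liminf$. Then let $R\to\infty$. The resulting chain of inequalities forces all four quantities to be equal. ∎

Write $d=d(A)$. Points of $L(z)$ with the same itinerary over $[1,n)$ are moved into $L_n$ by the same translation. So $L(z)$ is covered by $B_n^*$ sets of diameter at most $w_n$. By (3.9) and Lemma 3.5, its upper box dimension is at most $d$.

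For the lower bound, let $\mu_n$ be the uniform distribution on the finite set $X_n^{-1}(\ell_n)\subset L(z)$. Let $m\le n$, and suppose that $r$ positions at time $m$ lead to $\ell_n$. These lie in $L_m$, so $X_n^{-1}(\ell_n)$ has at least $rb_m^*$ points. At most $r$ of them have any given itinerary over $[1,m)$. Thus each itinerary has $\mu_n$-mass at most $1/b_m^*$.

Now let $I=[i/m,(i+1)/m]$ with $|i|\le m^2$, and let $\nu$ be the number of $k<m$ with $\xi_k\in X_k(I)$. The points of $I$ have at most $2^\nu$ itineraries over $[1,m)$. The set $X_k(I)$ is determined by $\mathcal F_k$ and has measure at most $1/m$. Hence $P(\nu\ge j)\le(\alpha')^j/j!$. By the Borel–Cantelli lemma, $2^\nu\le m^\varepsilon$ for all these intervals when $m$ is large. Consequently

$$\mu_n(I)\le m^{-d+2\varepsilon}\qquad\text{for all large }m\text{ and all }n\ge m.$$

Any weak limit $\mu$ of the $\mu_n$ therefore satisfies $\mu(I)\le C|I|^{d-2\varepsilon}$ for all intervals $I$. It is carried by the closure of $L(z)$. This closure adds only discontinuity points of $Z$, of which there are countably many. The mass distribution principle (Falconer (1990), Chapter 4) gives $\dim_HL(z)\ge d-2\varepsilon$. Theorem 2 is proved.

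**STEP 6.** This step gives Corollary 2.

LEMMA 3.6. *Almost surely, all level sets of $Z$ have Lebesgue measure zero.*

PROOF. By Fubini's theorem it suffices to show that $Z(x)\ne Z(x')$ almost surely when $(x-x')/c$ is irrational. Put $u_k=|D_k|/h_k$ for these two trajectories. Then $D_k$ never vanishes. If it changes at step $k$, then $\max(u_k,u_{k+1})\ge\frac12$. If it changes only finitely often, then $u_k\to\infty$. In either case $u_k\ge\frac12$ infinitely often.

If $u_k\ge2$, then $|D_k|$ decreases by $h_k$ with conditional probability at most $A'u_k/k$, and is otherwise unchanged. Hence

$$E(u_{k+1}^{-1}\mid\mathcal F_k)\le\frac{k+2A'}{k+1}\,u_k^{-1}.$$

So the process

$$u_k^{-1}\prod_{j=m}^{k-1}\frac{j+1}{j+2A'},\qquad k\ge m,$$

stopped when first $u_k<2$, is a positive supermartingale. If $u_m\ge4$, it is stopped with conditional probability at most $\frac12$. When it is not stopped it is bounded, so $\liminf k^{2A'}|D_k|>0$. Since $2A'<1$, Lemma 3.2(c) then gives $Z(x)\ne Z(x')$.

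If $\frac12\le u_m<4$ and $m\ge4$, then with conditional probability at least $(1-4A'/m)^{7m}$ the difference is unchanged during $[m,8m)$. In that case $u_{8m}\ge4$.

Thus $P(Z(x)\ne Z(x')\mid\mathcal F_m)$ exceeds a positive constant infinitely often. Lévy's zero–one law completes the proof. ∎

The lemma excludes atoms. For singularity, choose $d(A)<a<A$. Write $B_n^*(z)$ to show the level, and put

$$G_K=\{z:|z|\le K,\ B^*_n(z)\le n^a\text{ for all }n\ge K\}.$$

By Lemma 3.5 and Fubini's theorem, almost surely $\bigcup_KG_K$ has full Lebesgue measure.

If $Z(x)\in G_K$ and $n$ is large, then $X_n(x)$ lies in $[-(K+1)n^{-A},(K+1)n^{-A}]$ and has at most $n^a$ preimages under $X_n$. Since $X_n$ is a piecewise translation, $Z^{-1}(G_K)$ has outer measure at most $2(K+1)n^{a-A}$. This tends to zero. So almost every $x$ is mapped by $Z$ into the null set $\mathbb R\setminus\bigcup_KG_K$.

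**STEP 7.** It remains to prove Theorem 3. Let $\Phi=\{x:L(Z(x))\text{ is finite}\}$. Say that a trajectory is *folded* at step $k$ if

$$X_k-h_k<\xi_k\le X_k+h_k.$$

By (3.1) this happens exactly when $X_{k+1}$ has two preimages. Let $S_m$ be the set of positions at time $m$ whose trajectory is never folded from then on. We claim that

$$\dim_H\Phi=\sup_m\dim_HS_m.\tag{3.13}$$

If the trajectory of $x$ is folded infinitely often, the number of preimages of $X_n(x)$ tends to infinity, and all of them lie in $L(Z(x))$. So $\Phi\subset\bigcup_mX_m^{-1}(S_m)$.

Conversely, a trajectory which is not folded keeps every other trajectory strictly on the same side of it. All but countably many $y\in S_m$ are limits of points of $S_m$ from both sides. Take such a $y$, and suppose that $Z_m(y'')=Z_m(y)$ for some $y''>y$. Choose $y'\in S_m\cap(y,y'')$. Every trajectory from $(y,y')$ stays between those of $y$ and $y''$. So $Z_m$ is constant on $(y,y')$, which contradicts Lemma 3.6. The case $y''<y$ is the same. Hence the level set of $Z_m$ through $y$ is $\{y\}$, and $X_m^{-1}(y)\subset\Phi$. This proves (3.13).

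a) *Upper bound.* Let $0<\alpha''<\alpha$. Choose $\delta$ with $f\ge\alpha''$ on $[-3\delta,3\delta]$, and let $h_m\le\delta$. Since every trajectory tends to zero, it suffices to consider the set $S_m'$ of those $y\in S_m$ whose trajectory stays in $[-\delta,\delta]$.

For $y\in S_m'$ and $n>m$, let $y_0$ be a nearest point of $h_n\mathbb Z$. By induction on the steps, $y_0$ has the same itinerary as $y$ over $[m,n)$. So its trajectory satisfies

$$|X_k|\le2\delta,\qquad|\xi_k-X_k|\ge h_k-h_n\qquad(m\le k<n).$$

For a given grid point this has probability at most

$$\prod_{k=m}^{n-1}\big(1-2\alpha''(h_k-h_n)\big)=O(n^{-2c\alpha''}).$$

Thus $S_m'$ is covered by intervals of length $h_n$ whose expected number is $O(n^{1-2c\alpha''})$. Fatou's lemma gives $\dim_HS_m'\le1-2c\alpha''$. Now let $\alpha''\uparrow\alpha$.

b) *Lower bound.* We use a martingale of random measures, in the manner of Kahane and Peyrière (1976). Put

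$$\pi_k(y)=F(y+h_k)-F(y-h_k)\le2A'/k.$$

For the trajectory with $X_m=y$ define

$$W_n(y)=\prod_{k=m}^{n-1}\frac{\chi_{\{\text{not folded at step }k\}}}{1-\pi_k(X_k)}.$$

This is a martingale with mean 1. Fix $\rho\in(2A',1)$ and put $K=4/(\rho-2A')$. For $y\ne y'$ let $u_k=|D_k|/h_k$, which is positive as long as neither trajectory has been folded. We show that, for large $m$,

$$W_k(y)W_k(y')\,(1+Ku_k^{-\rho}),\qquad k\ge m,\tag{3.14}$$

is a supermartingale. It is defined as $0$ once either trajectory has been folded. Let $\zeta_k$ be the factor by which $W_k(y)W_k(y')$ is multiplied at step $k$.

Suppose first that $u_k<2$. If $\xi_k$ falls between the two trajectories, at least one of them is folded. So $\zeta_k>0$ implies $u_{k+1}=u_k(k+1)/k$. Moreover $E(\zeta_k\mid\mathcal F_k)\le(1-2A'/k)^{-1}$. The required inequality therefore follows from

$$\frac{2A'}k\le Ku_k^{-\rho}\Big(1-\Big(\frac k{k+1}\Big)^\rho-\frac{2A'}k\Big).$$

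This holds for large $k$, since $u_k^{-\rho}>\frac12$ makes the right side at least $2/k-O(k^{-2})$.

Now suppose that $u_k\ge2$. The two folding events are disjoint, so $E(\zeta_k\mid\mathcal F_k)\le1$. The conditional probability that $\xi_k$ falls between the trajectories without folding either is at most $A'(u_k-2)/k$. This event multiplies $|D_k|^{-\rho}$ by at most $1+\rho/(u_k-1)$. Hence, for large $k$,

$$E(\zeta_ku_{k+1}^{-\rho}\mid\mathcal F_k)\le u_k^{-\rho}\Big(\frac k{k+1}\Big)^\rho\Big(1+\frac{\rho A'}{k(1-2A'/k)^2}\Big)\le u_k^{-\rho}.$$

So (3.14) is a supermartingale, and

$$E\,W_n(y)W_n(y')\le1+Kh_m^\rho|y-y'|^{-\rho}.\tag{3.15}$$

Consider the measures $\nu_n(dy)=W_n(y)\,dy$ on $[0,1]$. Their total masses form a martingale with mean 1 and, by (3.15), variance $O(m^{-\rho})$. Its limit is therefore positive with probability $1-O(m^{-\rho})$. For $0<t<1-\rho$, (3.15) also shows that the energies

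$$\iint|y-y'|^{-t}\,\nu_n(dy)\,\nu_n(dy')$$

have bounded expectations. By Fatou's lemma, almost surely some subsequence of $(\nu_n)$ converges weakly to a measure $\nu$ of finite energy.

The positions not folded during $[m,n)$ form a finite union of intervals. So $\nu$ is carried by $S_m$ together with a countable set, and the latter has $\nu$-measure zero. By Frostman's energy criterion (Falconer (1990), Chapter 4), $\dim_HS_m\ge t$ with probability $1-O(m^{-\rho})$.

Letting $m\to\infty$ and using (3.13), we get $\dim_H\Phi\ge t$ almost surely. Finally let $t\uparrow1-\rho$, $\rho\downarrow2A'$ and $A'\downarrow A$. This proves Theorem 3. ∎

REMARK. We have no closed formula for $d(A)$. Also, the set $L(0)$ is a Lebesgue null set defined through the entire sequence of observations, so Corollary 1 is not a method of accelerating the procedure.
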